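# One Dense Row Is Enough: Minimax Sketching for Sequential Change-Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of $N$-dimensional Gaussian vectors undergoes an unknown shift in mean, and only $M$ linear sketches of each vector are observed. We determine the smallest worst-case expected detection delay (EDD) at a given average run length (ARL), over all stopping rules and all sketching matrices, including matrices chosen from past data. For $s$-sparse shifts of norm at least $\rho$, where $\rho\le1$, we find this delay up to absolute constants for all $N$, $M$ and $s$. For permutation-invariant classes of weak dense shifts, with $M$ and the logarithm of the ARL proportional to $N$, we find its exact limit in terms of a scalar control problem. In both settings the optimum is attained by matrices in which every row but one reads a single coordinate. In the second setting we also find the exact optimum among data-independent sketches. For $s=N^\beta$ and polynomial ARL, the number of sketches needed to come within a constant factor of the full-data delay is of order $N/s$ if $0<\beta<1/2$, and of order $N$ if $\beta>1/2$.

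## I. Introduction

A monitor of a large sensor network or a video stream often cannot collect every coordinate at every time. Cao, Thompson, Wang and Xie [1] proposed to detect an unknown mean shift from sketches $y_t=A_tx_t$, where $A_t$ has $M\ll N$ rows. They approximated the ARL and EDD of a generalized likelihood ratio procedure for Gaussian, expander and random 0-1 matrices. They also asked how small $M$ can be before performance suffers.

The analysis of one procedure cannot show whether a loss is caused by the detector, by the matrix, or by sketching itself. In this paper we optimize over the detector and the matrices together, and we let $A_t$ depend on everything seen so far.

Our first result is non-asymptotic. For $s$-sparse shifts of norm at least $\rho$, where $\rho\le 1$, the minimax EDD is within absolute constants of

$$
\frac1{\rho^2}\left[L+s\log\Big(1+\frac Ns\sqrt{\frac LM}\Big)+\sqrt{\frac{LsN}{M}}+\frac NM\min\big\{\log(es),\sqrt{ML}\big\}\right],
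$$

where $L$ is essentially the logarithm of the ARL. Our second result gives the exact constant for general permutation-invariant classes of weak dense shifts. It reduces the design of $M\times N$ matrices to the question of when to sample one scalar. Our third result solves the same problem for the data-independent sketches considered in [1].

The three results share a conclusion. Mixing coordinates does not help to *learn* the shift. It helps only to *add up* what has been learned, and one row suffices for that.

We write $c,C$ for positive absolute constants that may change between lines, and $\asymp$ for equality up to such constants. The standard basis vectors are $e_j$, the pseudoinverse of $X$ is $X^\dagger$, the Kullback-Leibler divergence is $\mathrm{KL}$, and the 1-Wasserstein distance is $W_1$.

Section II formulates the problem and Section III describes the procedures. Section IV states the minimax delays, Section V compares them with the full-data delay, and Section VI discusses what remains open. The proofs are in the appendix.

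### A. Related work

Atia [2] studied Bayesian change detection from compressive measurements of a known signal. For full data, sparse online detection is treated in [3]–[5]. The fixed-level sparse testing rate $s\log(1+\sqrt N/s)$ of [6] corresponds to $M=N$, $L=1$ above.

The closest lower bound is due to Arias-Castro [7], whose fixed-sample problem corresponds to $M=L=1$. There the rate is $N$, and neither sparsity nor adaptivity helps. Our results show that both can help outside this corner.

Change detection with controlled observations is studied in [8]–[12] and surveyed in [13]. The optimality results there mainly concern a fixed model and a growing ARL. We know of no earlier matching bounds in $(N,M,s,L)$, and no exact delay for general permutation-invariant classes under adaptive sketches. Whether keeping coordinates is the best linear sketch has been studied for binary data in [14].

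We use several known ideas:

- The reduction to tests follows Lai [15], and identity (9) is a form of Duncan's formula [16].
- Revealing all coordinates but one is the device behind the adaptive sensing bounds of [17]; see also [18].
- Our screening step is a form of distilled sensing [19], with random thresholds in the spirit of precision sampling [20].
- Likelihood ratios with predictable estimates appear in [21].
- Replacing a hard sampling budget by its mean is Whittle's relaxation [22].
- Theorem 3 rests on the entropy inequality of Zamir and Feder [23], [24].

The main new steps are a lower bound in which coordinates are switched off once they have been measured too often, and a simulation of arbitrary sketches by independent bandit arms.

## II. Formulation

The vectors $x_1,x_2,\ldots\in\mathbb R^N$ are independent, with

$$
x_t\sim\mathcal N(0,I_N)\quad (t\le\kappa),\qquad x_t\sim\mathcal N(\mu,I_N)\quad (t>\kappa).
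$$

Both $\kappa\geq0$ and $\mu\in\Theta$ are unknown. A *procedure* has an independent random seed. At time $t$ it chooses a matrix $A_t$ with at most $M$ rows, using the seed and $y_1,\ldots,y_{t-1}$, and observes $y_t=A_tx_t$. It raises an alarm at a stopping time $T\ge1$. Observing $y_t$ is equivalent to observing $P_tx_t$, where $P_t$ is the orthogonal projector onto the row space of $A_t$.

The sketches are *data-independent* if they depend only on the seed. A procedure is *sample-and-match* if in every $A_t$ all rows but at most one are coordinate rows $e_j^\intercal$. An *$n$-step test* sketches $n$ vectors of constant mean $\mu$ in the same way and then decides whether to reject $\mu=0$. Its *level* is its rejection probability at $\mu=0$.

We consider two kinds of classes.

*Sparse changes.* $\Theta(s,\rho)=\{\mu:\|\mu\|_0\le s,\ \|\mu\|\ge\rho\}$. Signs and magnitudes are arbitrary.

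*Permutation-invariant changes.* Let $\mathcal P$ be a nonempty weakly closed set of laws on $[-1,1]$ that excludes the point mass at $0$. Let $\hat\pi_\theta$ be the empirical law of the entries of $\theta$. For a signal scale $h>0$, put

$$
\Theta(\mathcal P)=\{\sqrt h\,\theta:\ \theta\in[-1,1]^N,\ W_1(\hat\pi_\theta,\mathcal P)\le N^{-1/4}\}.
$$

## III. Sketching procedure

### A. Sparse changes

Fix $L\ge1$ and an integer $n$. Write

$$
r=N/M,\qquad \Lambda=N\sqrt{L/M},\qquad \tau=n\rho^2,\qquad \eta=\min\{1,\tau/(rs)\}.
$$

The procedure has two building blocks.

**Screen$(j,a,\bar v)$.** Sample coordinate $j$ repeatedly. After $v$ samples, for each $v$ with $\lceil8/a^2\rceil\le v\le\bar v$, discard $j$ if the sample mean is less than $a/2$ in absolute value. The coordinate *passes* if it survives $\bar v$ samples.

**Match$(\mathcal L,v)$.** Take $v$ fresh samples of each coordinate in the list $\mathcal L$. Let $w$ be the vector of sample means, with zeros off $\mathcal L$. Use the row $w^\intercal/\|w\|$ for $n$ steps, and reject if its outputs sum to at least $\sqrt{2nL}$. An empty list gives no rejection.

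Coordinates are served in increasing order, and each of the $M$ rows takes the next one as soon as it is free. We use three tests.

1. Run Match$(\{1,\ldots,N\},\lceil n/r\rceil)$.
2. Keep each coordinate independently with probability $\eta$. Screen those kept with $a^2=\rho^2/(2s)$ and $\bar v=\min\{n,\lceil16N/(sa^2)\rceil\}$. Run Match on those that pass, with $v=\lceil a^{-2}\rceil$.
3. Draw independent $U_j$ uniform on $[0,1]$. Screen every $j$ with $a_j^2=\rho^2\max\{U_j,\eta\}$ and $\bar v=n$. Reject if any coordinate passes.

Divide time into blocks of $C_1n$ steps, where $C_1$ is a large absolute integer. In each block run a fresh test, cutting it off when the block ends. Use Test 1 if $\max\{s,r\log(es)\}\ge\Lambda$. Otherwise choose Test 2 or Test 3 by a fair coin. Stop at the end of the first block with a rejection.

### B. Permutation-invariant changes

Consider one hidden scalar $\vartheta\sim\pi$. A *scalar policy with horizon $\tau$* divides $[0,\tau]$ into finitely many periods of fixed lengths $\Delta_i$. At the start of period $i$ it chooses an effort $\alpha_i\in[0,1]$, using a seed and its past observations. It then observes

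$$\xi_i\sim\mathcal N(\vartheta\alpha_i\Delta_i,\alpha_i\Delta_i).$$

Its *state* at the start of period $i$ is $(S,V)=\sum_{l<i}(\xi_l,\alpha_l\Delta_l)$. The posterior is proportional to $e^{\vartheta S-\vartheta^2V/2}\pi(d\vartheta)$, and we denote its mean by $m_i=m(S,V)$.

A scalar policy defines a test. Period $i$ lasts $\lceil\Delta_i/h\rceil$ steps. An independent copy of the policy runs on each coordinate, and $M-1$ coordinate rows supply the requested observations. The remaining row is the vector $w_t$ of the $N$ posterior means at the start of the current period. The test rejects if

$$
\sum_t\Big(\sqrt h\,w_t^\intercal x_t-\frac h2\|w_t\|^2\Big)\ge\log\gamma, \tag{1}
$$

where $\gamma$ is the target ARL. Short probes decide when to start this test and which $\pi$ to use. Part E of the appendix gives the details.

## IV. Performance analysis

### A. Performance metrics

The ARL is $\mathbb E^\infty\{T\}$, the mean stopping time when there is no change. We use Pollak's worst-case delay and define the minimax EDD by

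$$
D_M(\Theta,\gamma)=\inf_{\mathbb E^\infty\{T\}\ge\gamma}\ \sup_{\mu\in\Theta}\ \sup_{\kappa}\ \mathbb E^\kappa_\mu\{T-\kappa\mid T>\kappa\}.
$$

The infimum is over all procedures, and $\kappa$ ranges over times with $\mathbb P^\infty\{T>\kappa\}>0$. We write $D_M^\circ$ when the sketches must be data-independent.

### B. Sparse changes

Define

$$
R=L+s\log(1+\Lambda/s)+\sqrt{Lsr}+\min\{r\log(es),\Lambda\}. \tag{2}
$$

**Theorem 1** (EDD, sparse changes). *Let $1\le M,s\le N$, $\rho>0$, $L\ge1$ and $\gamma=e^LR/\rho^2$. Then*

$$
c\,\frac R{\rho^2}\ \le\ D_M(\Theta(s,\rho),\gamma)\ \le\ C\Big(\frac R{\rho^2}+\frac NM\Big).
$$

*The upper bound is attained by the sample-and-match procedure of Section III-A.*

The bounds match whenever $R/\rho^2$ is at least $N/M$, the time needed to read every coordinate once. Since $R\ge r$, this includes all $\rho\le1$.

The parametrization by $L$ covers every $\gamma$ from a constant multiple of the delay upward. If $\rho\le1$ and $\gamma\ge(4N/\rho^2)^2$, then $1\le R\le4NL$ gives $\frac14\log\gamma\le L\le\log\gamma$. In that case one may put $L=\log\gamma$ in (2).

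Each term has its own cause:

- The first is the cost of confirming a known shift.
- The second arises because a coordinate can be read only once per step.
- The third balances finding a part of the support against using that part.
- The fourth is the cost of finding a first affected coordinate when the magnitudes are spread over $\log s$ scales.

### C. Permutation-invariant changes

Let $N\to\infty$ with

$$
M/N\to\delta\in(0,1],\qquad N^{-1}\log\gamma\to\lambda\in(0,\infty),\qquad h\to0,\qquad \log(1/h)=o(N). \tag{3}
$$

The first two conditions correspond to the proportional scalings in [1]. Define

$$
\mathcal I_\pi(\tau)=\sup\Big\{\frac12\sum_i\Delta_i\,\mathbb E\{m_i^2\}\ :\ \mathbb E\{\alpha_i\}\le\delta\text{ for every }i\Big\},
$$

where the supremum is over scalar policies with horizon $\tau$. Let $\tau^*(\pi)=\inf\{\tau:\mathcal I_\pi(\tau)>\lambda\}$.

**Theorem 2** (Exact EDD, adaptive projections). *Under (3),*

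$$
h\,D_M(\Theta(\mathcal P),\gamma)\to\sup_{\pi\in\mathcal P}\tau^*(\pi).
$$

*The limit is unchanged if only sample-and-match procedures are allowed.*

Let $\bar\pi$ be the mean of $\pi$. Let $\mathcal K_\pi(\tau)$ be the divergence of the law of $\sqrt\tau\,\vartheta+\xi$ from that of $\xi$, where $\vartheta\sim\pi$ and $\xi\sim\mathcal N(0,1)$ are independent.

**Theorem 3** (Exact EDD, data-independent projections). *Under (3), $h\,D^\circ_M(\Theta(\mathcal P),\gamma)\to\sup_{\pi\in\mathcal P}\tau^\circ(\pi)$, where $\tau^\circ(\pi)$ is the solution of*

$$
\mathcal I_\pi^\circ(\tau):=\delta\,\mathcal K_\pi(\tau)+(1-\delta)\,\tau\bar\pi^2/2=\lambda .
$$

*The limit is attained by the all-ones row together with $M-1$ randomly chosen coordinate rows that are rarely redrawn.*

## V. Bounding relative performance

### A. The number of sketches

**Corollary 1.** *Let $N\to\infty$, $\rho\le1$, $(4N/\rho^2)^2\le\gamma\le N^{O(1)}$, and $s=\lceil N^\beta\rceil$. On $\Theta(s,\rho)$, the ratio $D_M/D_N$ stays bounded if and only if*

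$$
M=\Omega(N/s)\ \text{ when }0<\beta<\tfrac12,\qquad M=\Omega(N)\ \text{ when }\tfrac12<\beta\le1 .
$$

Thus the required number of sketches falls to about $\sqrt N$ as the change becomes denser, and then jumps back to order $N$. More generally, for $M=\lceil N^\alpha\rceil$, formula (2) gives

$$\rho^2D_M=N^{\operatorname{median}\{1-\alpha,\ \beta,\ 1-\alpha/2\}+o(1)}.$$

### B. Adaptivity and the dense row

As $\gamma\to\infty$ with the other parameters fixed, Theorem 1 gives $D_M\asymp\rho^{-2}\log\gamma$ for every $M$. Neither ingredient of the procedure can be dropped.

**Proposition 1.** *Let $\rho\le1$ and $\gamma\ge(4N/\rho^2)^2$, and consider procedures with ARL at least $\gamma$. On $\Theta(s,\rho)$, data-independent sketches have EDD at least $c(N/M)\rho^{-2}\log\gamma$. Adaptive sketches with coordinate rows only have EDD at least $c(s/M)\rho^{-2}\log\gamma$.*

### C. Consequence

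Suppose that $\mathcal P=\{\pi\}$ and $\bar\pi=0$. By Theorem 3, no Gaussian, expander or time-varying data-independent design is asymptotically better than watching $M$ sensors and ignoring the rest.

Since $\mathcal K_\pi(\tau)\sim\tau\,\mathbb E\{\vartheta^2\}/2$ for large $\tau$, the resulting loss relative to full data tends to $1/\delta$ as $\lambda\to\infty$. With adaptive sketches, the constant effort $\alpha_i=\delta$ already gives $\mathcal I_\pi(\tau)\ge\mathcal K_\pi(\delta\tau)/\delta$, so the ratio tends to $1$.

## VI. Summary and Discussions

We found the minimax cost of sketching up to constants for sparse changes, and exactly for permutation-invariant classes of weak dense changes. In both cases adaptive coordinate sampling with one matched row is optimal among all linear sketches.

Two limitations remain. When $R/\rho^2$ is much smaller than $N/M$, the bounds in Theorem 1 do not match, and mixing in many rows may then be useful. Also, the sparse procedure uses $s$ and $\rho$, and we have not determined the cost of adapting to them.

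## Appendix: Proofs

### A. Reduction to tests

**Lemma 1.** *(a) If a procedure has ARL at least $\gamma$ and EDD at most $D$ on $\Theta$, then for every $n$ there is an $n$-step test with level at most $n/\gamma$ and power at least $1-D/n$ on $\Theta$. The test uses the same kind of sketches.*

*(b) Repeating an $n$-step test with level at most $\alpha$ and power at least $p$ gives ARL at least $n/\alpha$ and EDD at most $n+n/p$.*

*Proof.* (a) Some multiple $\kappa$ of $n$ satisfies $\mathbb P^\infty\{T\le\kappa+n\mid T>\kappa\}\le n/\gamma$. Otherwise $\mathbb E^\infty\{T\}\le n\sum_{i\ge0}\mathbb P^\infty\{T>in\}<\gamma$. The test draws the seed and the first $\kappa$ observations from their null law given $T>\kappa$. It continues the procedure on the real data and rejects if $T\le\kappa+n$. Markov's inequality gives the power.

(b) The repetitions are independent, and at most one straddles the change. ∎

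### B. Upper bound in Theorem 1

Take $n=\lceil C_0(R/\rho^2+r)\rceil$ with $C_0$ a large absolute constant. Then $\tau\ge C_0R$ and $N\le nM$. Below, $c$, $C$ and $C_1$ do not depend on $C_0$. By Lemma 1(b), it suffices to show that the test in each block has level at most $e^{-L}$ and power at least $c$.

*Screening.* It has three properties.

- (S1) If $|\mu_j|\ge a$, then $j$ passes with probability at least $1/2$. Indeed, by the exponential maximal inequality, the mean noise falls below $-a/2$ at some $v\ge8/a^2$ with probability at most $e^{-1}$.
- (S2) If $|\mu_j|\le a/4$, the expected number of samples is at most $\lceil8/a^2\rceil+\sum_{v\geq1}2e^{-va^2/32}\le C(a^{-2}+1)$.
- (S3) If $\mu_j=0$, then $j$ passes with probability at most $2e^{-a^2\bar v/8}$.

Without the cutoff, different screenings are independent. If coordinate $i$ uses $n_i$ samples, then coordinate $j$ is finished by time $n_j+M^{-1}\sum_{i<j}n_i$, since all rows are busy until it starts.

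*Matching.* Its level is at most $e^{-L}$ by the Gaussian tail bound. By symmetry, $w^\intercal\mu\ge\|\mu_{\mathcal L}\|^2$ with probability at least $1/2$. By Markov's inequality, $\|w\|^2\le4(\|\mu_{\mathcal L}\|^2+|\mathcal L|/v)$ with probability at least $3/4$. Hence the power is at least $1/8$ whenever, for some $E>0$,

$$
\|\mu_{\mathcal L}\|^2\ge E,\qquad nE^2\ge8L(E+|\mathcal L|/v). \tag{4}
$$

*Test 1.* When this test is used, $R\ge L+\Lambda\log2$. It takes at most $4n$ steps. Condition (4) holds with $E=\rho^2$, because $\tau\ge16L$ and $\tau^2\ge16\Lambda^2=16LNr$.

From now on $s<\Lambda$ and $r\log(es)<\Lambda$. Then $\tau\ge C_0r\log(es)$ and $\tau\ge C_0s\log2$. We claim that

$$
\eta\tau=\min\{\tau,\tau^2/(rs)\}\ge cC_0\big(L+s/r+\log(eN)\big). \tag{5}
$$

The term $L$ follows from $\tau\ge C_0\max\{L,\sqrt{Lsr}\}$, and the term $s/r$ from $\tau\ge C_0s\log2$. For the last term, note that

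$$
\tau\ge C_0\log(1+\Lambda),\qquad \frac{\tau^2}{rs}\ge C_0^2\log(es)\log(1+\Lambda/s)\ge cC_0^2\log(1+\Lambda),
$$

and $\Lambda\ge\sqrt N$.

Let $a^2=\rho^2/(2s)$ and $\zeta_j=\min\{\mu_j^2,\eta\rho^2\}\mathbb 1\{|\mu_j|\ge a\}$. Entries smaller than $a$ contribute at most $\rho^2/2$ to $\|\mu\|^2$.

*Test 2 has constant power if $\sum_j\zeta_j\ge\rho^2/4$.* The sum $\sum_{j\in\mathcal L}\zeta_j$ has independent terms in $[0,\eta\rho^2]$, and its mean is at least $\eta\rho^2/8$ by (S1). By the Paley-Zygmund inequality, it is at least $E=\eta\rho^2/16$ with probability at least $1/36$. By (S3),

$$
\mathbb E|\mathcal L|\le\eta s+2\eta N\big(e^{-2N/s}+e^{-\tau/(16s)}\big)\le2\eta\big(s+Ne^{-\tau/(16s)}\big).
$$

By (S2), the expected number of screening samples is at most $C\eta N(a^{-2}+1)+\eta s\bar v\le CnM$. Match takes no more coordinate samples than screening did.

Apply Markov's inequality twice. With probability at least $1/36-1/50$, we have $\|\mu_{\mathcal L}\|^2\ge E$ and $|\mathcal L|\le100\,\mathbb E|\mathcal L|$, and the test fits in $C_1n$ steps. On this event (4) follows from

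$$
\eta\tau\ge CL\big(1+(N/s)e^{-\tau/(16s)}\big).
$$

For $C_0\ge32$ we have $e^{\tau/(16s)}\ge(\Lambda/s)^2$. The right side is then at most $C(L+s/r)$, and (5) applies.

*Test 3 has constant power if $\sum_j\zeta_j<\rho^2/4$.* Its level is at most $2Ne^{-\eta\tau/8}\le e^{-L}$, by (S3) and (5). The assumption forces $\eta<1$, so $\eta s=\tau/r\ge C_0$.

Let $\mathcal B=\{j:\mu_j^2>\eta\rho^2\}$ and $p_j=\min\{1,\mu_j^2/\rho^2\}$. Then $\sum_{j\in\mathcal B}p_j\ge1/4$. Choose $j^*$ so that $\sum_{j\in\mathcal B,\,j\le j^*}p_j\in[1/4,5/4]$. For $j\in\mathcal B$ we have $\mathbb P\{a_j\le|\mu_j|\}=p_j$. By (S1), some $j\le j^*$ passes with probability at least $1-e^{-1/8}$.

The event $|\mu_j|>a_j/4$ requires both $\mu_j^2>\eta\rho^2/16\ge a^2$ and $U_j<16\mu_j^2/\rho^2$. The expected number of such $j\le j^*$ is therefore at most $16(1/4+5/4)=24$, and each uses at most $n$ samples. By (S2), the other coordinates use on average at most

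$$
CN\big(\rho^{-2}\log(e/\eta)+1\big)\le CN\big(\rho^{-2}\log(es)+1\big)\le CnM
$$

samples in total. So all $j\le j^*$ are finished within $C_1n$ steps with probability at least $0.99$. ∎

### C. Lower bound in Theorem 1

**Lemma 2.** *Let $S$ be a continuous martingale started at $0$, with bounded quadratic variation $V$. For $k\ge0$ and $p\in\{1,2\}$, at every bounded stopping time,*

$$
\mathbb E\{V^p\cosh(kS/\sqrt V)\}\le e^{k^2+3}\,\mathbb E\{V^p\}, \tag{6}
$$

*where the integrand on the left is $0$ if $V=0$.*

*Proof.* Let $\phi(x,v)=v^p\cosh z$ with $z=k|x|/\sqrt v$. Since $(A-z)_+e^z\le e^{A-1}$,

$$
\phi_v+\tfrac12\phi_{xx}=\tfrac12v^{p-1}\big[(2p+k^2-z)\cosh z+ze^{-z}\big]\le e^{k^2+3}v^{p-1}.
$$

By Itô's formula, $\phi(S,V+\varepsilon)-e^{k^2+3}(V+\varepsilon)^p$ is a local supermartingale. It is bounded below and starts below zero. Apply optional stopping, and let $\varepsilon\downarrow0$ using Fatou's lemma. ∎

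*Continuous time.* Write $x_t=X(t)-X(t-1)$, where $dX=\mu(u)\,du+dW$ and $W$ is a standard Brownian motion. Put $P_u=P_{\lceil u\rceil}$ and

$$
Y(u)=\int_0^uP\,dX,\qquad V_j(u)=\int_0^u[P_{u'}]_{jj}\,du' .
$$

Then

$$
V_j(n)\le n,\qquad \sum_jV_j(n)\le nM. \tag{7}
$$

Let $\mathcal F_u$ be generated by the seed and the path of $Y$ up to time $u$. Divergences are taken on $\mathcal F_n$, and $\mathbb P_0$ is the null law.

Under a law $Q$, draw a parameter $\theta$, and let $\mu(u)=\mu^\theta(u)$ be uniformly bounded and predictable given $\theta$. By Girsanov's theorem, $Z=dQ/d\mathbb P_0$ is the prior average of $\exp(\int\mu^{\theta\intercal}dY-\frac12\int\|P\mu^\theta\|^2du)$. Hence $dZ=Z\hat\mu^\intercal dY$, where $\hat\mu(u)=\mathbb E_Q\{\mu(u)\mid\mathcal F_u\}$. With $g=P\hat\mu$, Itô's formula gives

$$
\log Z=\int_0^n\big(g^\intercal\mu-\tfrac12\|g\|^2\big)du+\int_0^ng^\intercal dW. \tag{8}
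$$

Taking expectations,

$$
\mathrm{KL}(Q\|\mathbb P_0)=\frac12\mathbb E_Q\int_0^n\|g\|^2du\le\frac12\sum_j\int_0^n\mathbb E_Q\{\hat\mu_j^2\}\,du. \tag{9}
$$

**Lemma 3.** *Let $\pi$ be symmetric and finitely supported, with variance $\sigma^2$ and $\pi\{0\}\ge1/2$. Let $k\ge1$. Under $Q$, let the $\theta_j$ be i.i.d. from $\pi$ and let $\mu_j(u)=\theta_j\mathbb 1\{\theta_j^2V_j(u)\le k^2\}$.*

*(a) $\mathrm{KL}(Q\|\mathbb P_0)\le e^{4k^2+3}\sigma^4n^2M$.*

*(b) If $\pi$ has mass $\epsilon/2$ at each of $\pm a$ and the rest at $0$, and $a^2n\le k^2$, then $\mathrm{KL}(Q\|\mathbb P_0)\le2\epsilon a^4n^2M$.*

*Proof.* The model is well defined step by step, because $P_t$ is fixed before step $t$. Let $\mathbb E_j$ be expectation under $Q$ given $\theta_j=0$. By (7) and $\pi\{0\}\ge1/2$,

$$
\sum_j\mathbb E_j\{V_j(n)\}\le2nM. \tag{10}
$$

Reveal all $\theta_l$ with $l\ne j$, and let $\mu_{-j}$ be $\mu$ with entry $j$ set to zero. The process $S_j=\int e_j^\intercal(dY-P\mu_{-j}du)$ is then observable. Given $\theta_j=0$, it is a martingale with quadratic variation $V_j$.

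Let $\ell_\vartheta$ be the likelihood ratio of $\theta_j=\vartheta$ against $\theta_j=0$. It equals $e^{\vartheta S_j-\vartheta^2V_j/2}$ as long as $\vartheta^2V_j\le k^2$. Jensen's inequality and Bayes' rule give

$$
\mathbb E_Q\{\hat\mu_j^2\}\le\mathbb E_j\left\{\frac{\big(\int_{\vartheta^2V_j\le k^2}\vartheta\,\ell_\vartheta\,d\pi\big)^2}{\int\ell_\vartheta\,d\pi}\right\}. \tag{11}
$$

(a) The denominator is at least $1/2$. By the symmetry of $\pi$ and the convexity of $\sinh$ on $[0,\infty)$, the integral in the numerator is bounded in absolute value by

$$
\int_{\vartheta^2V_j\le k^2}|\vartheta|\sinh|\vartheta S_j|\,d\pi\le\frac{\sigma^2\sqrt{V_j}}k\sinh\frac{k|S_j|}{\sqrt{V_j}} .
$$

Since $2\sinh^2z\le\cosh2z$, Lemma 2 bounds (11) by $\sigma^4e^{4k^2+3}\mathbb E_j\{V_j\}$. Now use (9) and (10).

(b) No coordinate is switched off. The ratio in (11) is at most

$$
\frac{\epsilon a^2}2\frac{(\ell_a-\ell_{-a})^2}{\ell_a+\ell_{-a}}\le\epsilon a^2\big(\sqrt{\ell_a}-\sqrt{\ell_{-a}}\big)^2\le2\epsilon a^2\sum_\pm\big(\sqrt{\ell_{\pm a}}-1\big)^2 .
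$$

Moreover, $\mathbb E_j(\sqrt{\ell_{\pm a}}-1)^2\le-\mathbb E_j\log\ell_{\pm a}=a^2\mathbb E_j\{V_j\}/2$. Again use (9) and (10). ∎

*Proof of the lower bound.* Take a procedure with ARL at least $\gamma$ and finite EDD $D\ge1$. Put $n=\lceil2D\rceil\le3D$ and $\tau=n\rho^2$. We may assume $\tau\le2^{-16}R$.

Lemma 1 gives a test with level at most $2^{-16}e^{-L}$ and power at least $1/2$. If it rejects with probability at least $1/16$ under $Q$, data processing yields

$$
\mathrm{KL}(Q\|\mathbb P_0)\ge\tfrac1{16}\log(2^{16}e^L)-\log2=L/16. \tag{12}
$$

We bound each term of (2) by $C\tau$.

*First term.* For $\mu=\rho e_1$ the divergence is at most $\tau/2$, so $\tau\ge L/8$.

*Second and third terms.* Use the three-point prior with $\epsilon=s/(4N)$ and $a^2=16\rho^2/s$. The support size $K$ has mean $s/4$, and

$$
\mathbb E\{K;K>s\}\le\mathbb E\{K(K-1)\}/s\le s/16,\qquad \mathbb E\{K;K<s/16\}\le s/16 .
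$$

Thus $s\,\mathbb P\{s/16\le K\le s\}\ge s/8$, and $\theta\in\Theta(s,\rho)$ with probability at least $1/8$. Take $k^2=1+a^2n=1+16\tau/s$. Nothing is switched off, so (12) holds.

Lemma 3(b) gives $L/16\le128\tau^2/(rs)$, that is, $\tau\ge c\sqrt{Lsr}$.

Lemma 3(a) gives $\tau^2e^{64\tau/s}\ge c\Lambda^2$. With $z=\tau/s$, this implies $e^{33z}-1\ge ze^{32z}\ge c\Lambda/s$. By concavity of the logarithm, $\tau\ge cs\log(1+\Lambda/s)$.

*Fourth term.* By (7), some $j$ satisfies $\mathbb E_0\{V_j(n)\}\le n/r$ under the null. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_{\rho e_j})\le\tau/(2r)$, and Pinsker's inequality gives $\tau\ge r/4$. This settles $s<128$.

For $s\ge128$, let $H=\lfloor\log_2s\rfloor-3\ge4$. For $1\le i\le H$, let $\pi$ put total mass $2^i/N$ symmetrically on $\pm a_i$, where

$$a_i^2=\frac{2\rho^2}{H2^i},$$

and put the remaining mass at $0$. The expected support size is at most $s/4$. Also, $\|\theta\|^2$ has mean $2\rho^2$ and variance at most $4\rho^4/H^2\le\rho^4/4$. So $\theta\in\Theta(s,\rho)$ with probability at least $1/2$, and the test rejects with probability at least $1/4$ when $\mu\equiv\theta$.

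Let $Q$ be the model of Lemma 3 with $k=1$. Couple it with the model $\mu\equiv\theta$ by using the same $\theta$, seed and $W$. The two trajectories agree unless a coordinate is switched off.

Put $v_i=a_i^{-2}$, and stop when $V_j$ reaches $v_i$ or at time $n$. If $v_i$ is reached, the averaged likelihood ratio of $\pm a_i$ is at most $\cosh(S_j/\sqrt{V_j})$. A change of measure at this stopping time, followed by (6) with $p=2$, gives

$$
Q\{|\theta_j|=a_i,\ V_j(n)\ge v_i\}\le\frac{2^i}N\,\frac{e^4\,\mathbb E_j\{(V_j(n)\wedge v_i)^2\}}{v_i^2}.
$$

Here $2^i=2\rho^2v_i/H$. Since the $v_i$ double, $\sum_i(V\wedge v_i)^2/v_i\le4V$ for all $V\ge0$. Summing over $i$ and $j$ and using (10),

$$
Q\{\text{some coordinate is switched off}\}\le\frac{16e^4\tau}{rH}.
$$

If the right side exceeds $1/8$, then $\tau\ge cr\log(es)$. Otherwise the test rejects with $Q$-probability at least $1/8$. Then (12) and Lemma 3(a), with $\sigma^2=2\rho^2/N$, give $\tau\ge c\Lambda$. ∎

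### D. Lower bound in Theorem 2

Along any scalar policy, $\mathbb E\{m_i^2\}$ is nondecreasing. Appending an idle period shows that $\mathcal I_\pi(\tau)/\tau$ is nondecreasing. It is positive because $\pi$ is not the point mass at $0$. Hence $0<\tau^*(\pi)<\infty$, with $\mathcal I_\pi<\lambda$ before $\tau^*(\pi)$ and $\mathcal I_\pi>\lambda$ after it.

Fix $\pi\in\mathcal P$ and $0<\tau<\tau^*(\pi)$. Under $Q$, let the $\theta_j$ be i.i.d. from $\pi$. Then $\sqrt h\,\theta\in\Theta(\mathcal P)$ with probability tending to one.

By Lemma 1(a), it suffices to show that tests with $n=\lfloor\tau/h\rfloor$ steps and level at most $n/\gamma=e^{-N(\lambda+o(1))}$ have vanishing power under $Q$. For every $\lambda'$, that power is at most $e^{N\lambda'}n/\gamma+Q\{\log Z>N\lambda'\}$. So it suffices to prove that

$$
Q\{\log Z>N\lambda'\}\to0\quad\text{for some }\lambda'<\lambda. \tag{13}
$$

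Rescale time so that a step lasts $h$ and $dX=\theta\,du+dW$ on $[0,\tau]$. Set $P=0$ after the last step. The stochastic integral in (8) has variance at most $\tau N$. Clipping $g_j$ to $[-1,1]$ can only increase $g_j\theta_j-g_j^2/2$. With $g_j$ clipped from now on,

$$
\log Z\le\sum_jG_j+O_P(\sqrt N),\qquad G_j=\int_0^\tau\big(g_j\theta_j-\tfrac12g_j^2\big)du. \tag{14}
$$

*Step 1: a dual bound for one coordinate.* Choose $q$ so large that, with $\Delta=\tau/q$,

$$\lambda_0:=\mathcal I_\pi(\tau+2\Delta/\delta)<\lambda.$$

Consider scalar policies that begin with a period of length $2\Delta/\delta$ at effort $\delta$, followed by periods $i=0,\ldots,q-1$ of length $\Delta$. Their state $z_0$ at the start of period $0$ has $V=2\Delta$.

By randomization, the attainable vectors of expected reward and expected efforts form a convex set. Zero effort is strictly feasible. Lagrange duality therefore gives $\nu_i\ge0$ such that every such policy, feasible or not, satisfies

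$$
\mathbb E\sum_{i=0}^{q-1}\Big[\frac\Delta2m_i^2-\nu_i(\alpha_i-\delta)\Big]\le\lambda_0 .
$$

Define $\Psi_q=0$ and

$$
\Psi_i(z)=\frac\Delta2m(z)^2+\max_{\alpha\in[0,1]}\big[-\nu_i(\alpha-\delta)+\mathbb E\{\Psi_{i+1}(z')\mid z,\alpha\}\big], \tag{15}
$$

where $z'$ is the next state. These functions are bounded and continuous by backward induction. A measurable choice of maximizers is a policy, so $\mathbb E\{\Psi_0(z_0)\}\le\lambda_0$.

*Step 2: simulation by independent arms.* Let $J$ be a uniformly random set of $k$ coordinates, with $k$ fixed. For $j\in J$ put

$$d_j=\sum_{l\in J}|P_{jl}|,\qquad \Sigma=\operatorname{diag}(d_j),\qquad \bar V_j(u)=\int_0^ud_j\,du'.$$

Diagonal dominance gives $P_{JJ}\preceq\Sigma$. Hence $P_{\cdot J}(\Sigma^\dagger)^{1/2}$ is a contraction whose range lies in that of $P$. It follows that $P_{\cdot J}\Sigma^\dagger P_{J\cdot}\preceq P$.

Given $\theta$, let $B_j$, $j\in J$, be independent Brownian motions with drifts $\theta_j$. Let $W'$ be an independent standard Brownian motion in $\mathbb R^N$. Generate the observations by

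$$
dY=P_{\cdot J}\Sigma^\dagger\,d\big(B_j(\bar V_j)\big)_{j\in J}+P_{\cdot J^c}\theta_{J^c}\,du+\big(P-P_{\cdot J}\Sigma^\dagger P_{J\cdot}\big)^{1/2}dW'.
$$

On each step the coefficients are constant and determined by the past. If $d_j=0$, then column $j$ of $P$ is zero. So $Y$ has drift $P\theta$ and covariance rate $P$, whatever $J$ is. The simulated experiment therefore has the correct law and is independent of $J$.

Freeze the simulation, setting $P=0$ and $g=0$, if $\int\sum_{j\ne l\in J}|P_{jl}|\,du$ reaches $\Delta$. Since $\sum_{j,l}|P_{jl}|\le N\|P\|_F\le N\sqrt M$, Markov's inequality gives

$$
Q\{\text{freeze}\}\le\frac{k^2\tau\sqrt M}{(N-1)\Delta}\to0. \tag{16}
$$

In the frozen simulation,

$$\bar V_j((i+1)\Delta)\le v_{ji}:=V_j(i\Delta)+2\Delta.$$

Let $\mathcal H_i$ be generated by $J$, $\theta_{J^c}$, the seed, $W'$, and the paths of $B_j$ on $[0,v_{ji}]$ for $j\in J$. By induction, $\mathcal H_i$ determines the simulation up to time $(i+1)\Delta$. In particular, it determines

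$$
\alpha_{ji}=\frac{V_j((i+1)\Delta)-V_j(i\Delta)}\Delta\in[0,1],\qquad \bar g_{ji}=\int_{i\Delta}^{(i+1)\Delta}g_j\,du .
$$

Also $v_{j,i+1}=v_{ji}+\alpha_{ji}\Delta$. Thus passing from $\mathcal H_i$ to $\mathcal H_{i+1}$ reads a predictable further length of each of $k$ independent paths. Put $z_{ji}=(B_j(v_{ji}),v_{ji})$. Given $\mathcal H_i$, the pairs $(\theta_j,z_{j,i+1})$, $j\in J$, are independent. Each has the law of the scalar problem at state $z_{ji}$ and effort $\alpha_{ji}$.

*Step 3: averaging.* Use $g\theta-g^2/2\le m^2/2+g(\theta-m)$ with $m=m(z_{ji})$. Then apply (15) and telescope. For $j\in J$ this gives

$$
G_j\le\Psi_0(z_{j0})+\sum_i\nu_i(\alpha_{ji}-\delta)+\sum_i\varepsilon_{ji},
$$

where

$$
\varepsilon_{ji}=\bar g_{ji}\big(\theta_j-m(z_{ji})\big)+\Psi_{i+1}(z_{j,i+1})-\mathbb E\{\Psi_{i+1}(z_{j,i+1})\mid\mathcal H_i\}.
$$

Given $\mathcal H_i$, the $\varepsilon_{ji}$, $j\in J$, are independent, centered and bounded. The $\Psi_0(z_{j0})$ are i.i.d. and bounded, with mean at most $\lambda_0$. The averages of these quantities over $J$ therefore fluctuate by $O(k^{-1/2})$ in $L^2$.

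In the unfrozen experiment, $J$ is independent of the bounded array $(G_j,\alpha_{ji})_{j\le N}$. Its averages over $J$ are thus within $O(k^{-1/2})$, in $L^2$, of its averages over all $j$. Finally, $N^{-1}\sum_j\alpha_{ji}\le M/N$. Combining these facts,

$$
\mathbb E_Q\Big(\frac1N\sum_jG_j-\lambda_0\Big)_+=O\big(k^{-1/2}+Q\{\text{freeze}\}+|M/N-\delta|\big),
$$

with a constant independent of $k$ and $N$. Let $N\to\infty$, using (16), and then let $k\to\infty$. Together with (14), this proves (13). ∎

### E. Upper bound in Theorem 2

Fix $\tau>\sup_{\pi\in\mathcal P}\tau^*(\pi)$ and $\varepsilon>0$.

*The test.* For $\pi\in\mathcal P$, take a feasible scalar policy with horizon $\tau$ and value above $\lambda$. Mixing it slightly with the idle policy makes $\mathbb E\{\alpha_i\}<\delta$ for all $i$ and keeps the value above $\lambda$.

Period $i$ has $n_i=\lceil\Delta_i/h\rceil$ steps. Coordinate $j$ takes $\lceil\alpha_{ji}\Delta_i/h\rceil\le n_i$ samples. Rescaling their mean and adding independent noise produces exactly the observation that the policy requests.

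If the requests total at most $(M-1)n_i$, fill the $M-1$ rows one after another. No coordinate is then sampled twice in one step. If the total is larger, the test gives up without rejecting.

We may analyze the ideal version that never gives up. Under the null, the exponential of the sum in (1) has mean one, so the level is at most $1/\gamma$. Define

$$
F(x)=\sum_i\Delta_i\,\mathbb E\{m_ix-m_i^2/2\mid\vartheta=x\},\qquad F_i(x)=\mathbb E\{\alpha_i\mid\vartheta=x\}.
$$

These functions are continuous, since the scalar experiments at $x$ and $x'$ have divergence at most $\tau(x-x')^2/2$.

The copies of the policy are independent, and the noise in (1) is a martingale with variance $O(N)$. Hence, uniformly in $\theta$, the sum in (1) equals $N\int F\,d\hat\pi_\theta+o_P(N)$. Likewise, the requests in period $i$ total $Nn_i(\int F_i\,d\hat\pi_\theta+o_P(1))$.

We have $\int F\,d\pi>\lambda$ and $\int F_i\,d\pi<\delta$. So the power tends to one, uniformly for $\hat\pi_\theta$ in some open ball around $\pi$. By compactness, finitely many such balls cover $\mathcal P$. For some $\omega>0$, every ball of radius $\omega$ centered in $\mathcal P$ lies in one of them.

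*The probe.* A probe watches $M-1$ random coordinates for one *block* of $n_0=\lceil\varepsilon/h\rceil$ steps. After adding noise, it sees $\theta_j+\mathcal N(0,1/\varepsilon)$ for each of them. Gaussian convolution is continuous and injective on the compact set of laws on $[-1,1]$, so its inverse is uniformly continuous. A minimum-distance estimate $\tilde\pi$ therefore satisfies $W_1(\tilde\pi,\hat\pi_\theta)\to0$ in probability, uniformly in $\theta$.

The probe *triggers* if the distance from $\tilde\pi$ to the point mass at $0$ exceeds half the distance from $\mathcal P$ to that point mass. Under the null this has probability $p\to0$. On $\Theta(\mathcal P)$ its probability tends to one uniformly.

*The procedure.* Repeat probes until one triggers. Then run a second probe, and choose a test whose ball contains the $\omega$-ball around a point of $\mathcal P$ nearest to the new estimate. Run that test. Stop if it rejects, and otherwise return to probing. Pad the test so that the whole episode, including both probes, lasts $b=\lceil\tau/\varepsilon\rceil+3$ blocks. Each test has level at most $1/\gamma$, so the ARL is at least $\gamma$.

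Call the procedure *busy* at $\kappa$ if a trigger has occurred by then and its episode is unfinished. For a block boundary $u\in(\kappa-bn_0,\kappa]$, let $\mathcal A_u$ be the event that a first probe starts at $u$. Then $\mathbb P^\infty\{T>\kappa\}\ge(1-p)^b\,\mathbb P^\infty\{\mathcal A_u\}$. Summing over the at most $b$ values of $u$,

$$
\mathbb P^\infty\{\text{busy at }\kappa\mid T>\kappa\}\le bp(1-p)^{-b}\to0,
$$

uniformly in $\kappa$.

If the procedure is not busy, then with probability tending to one the current probe or the next one triggers. The second probe and the test then see only post-change data. So an alarm occurs within $b+1$ blocks with probability $1-o(1)$, uniformly in $\kappa$ and $\mu$.

From any state, the remaining expected delay is $O(bn_0)$, since each fresh attempt succeeds with probability at least $1/2$. Hence

$$h\cdot\mathrm{EDD}\le(b+1)\varepsilon+o(1)\le\tau+5\varepsilon+o(1).$$

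Let $\varepsilon\downarrow0$ and $\tau\downarrow\sup_{\pi\in\mathcal P}\tau^*(\pi)$. ∎

### F. Proof of Theorem 3

By (9) with $N=M=1$, the function $\mathcal K_\pi$ is continuous, strictly increasing and unbounded. So $\tau^\circ(\pi)$ is well defined.

*Lower bound.* We prove (13) for $\tau<\tau^\circ(\pi)$. Condition on the seed and let $\Gamma=\int_0^\tau P\,du$. Then $0\preceq\Gamma\preceq\tau I$ and $\operatorname{tr}\Gamma\le\tau M$. The experiment is equivalent to observing $\tilde Y=\Gamma^{1/2}\theta+\xi$ with $\xi\sim\mathcal N(0,I_N)$. Writing $\mathsf I$ for mutual information,

$$
\mathbb E_Q\log Z=\tfrac12\mathbb E\{\theta^\intercal\Gamma\theta\}-\mathsf I(\theta;\tilde Y).
$$

We use the Zamir-Feder inequality [23] in the form given in [24]. If $O$ has orthonormal rows and $X$ has independent entries with densities and finite variances, then differential entropy satisfies

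$$\mathsf h(OX)\ge\sum_j\|Oe_j\|^2\,\mathsf h(X_j).$$

Apply this to $O=[(\Gamma/\tau)^{1/2},(I-\Gamma/\tau)^{1/2}]$ and $X=(\sqrt\tau\theta+\xi',\xi'')$, where $\xi',\xi''$ are independent standard Gaussian vectors. Then $OX$ has the law of $\tilde Y$, so

$$
\mathsf I(\theta;\tilde Y)\ge\frac{\operatorname{tr}\Gamma}\tau\,\iota,\qquad \iota:=\mathsf I(\theta_1;\sqrt\tau\theta_1+\xi_1)=\frac\tau2(\sigma^2+\bar\pi^2)-\mathcal K_\pi(\tau).
$$

Here $\sigma^2$ is the variance of $\pi$, and $\iota\le\tau\sigma^2/2$. Since $\mathbb E\{\theta^\intercal\Gamma\theta\}\le N\tau\bar\pi^2+\sigma^2\operatorname{tr}\Gamma$,

$$
\mathbb E_Q\log Z\le\frac{N\tau\bar\pi^2}2+M\Big(\frac{\tau\sigma^2}2-\iota\Big)=N\big(\mathcal I^\circ_\pi(\tau)+o(1)\big).
$$

The function $\log Z$ is convex and $\tau\sqrt N$-Lipschitz in $\theta$, and it is $\sqrt{\tau N}$-Lipschitz in $\xi$. An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$. A convex $\ell$-Lipschitz function of independent variables in $[-1,1]$ has variance at most $4\ell^2$ [25, Ch. 3]. Hence $\log Z$ has variance $O(N)$, uniformly in the seed, and (13) follows.

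*Upper bound.* Fix $\tau>\sup_{\pi\in\mathcal P}\tau^\circ(\pi)$. Use the all-ones row and a uniformly random set $J$ of $M-1$ coordinates. Over $\lceil\tau/h\rceil$ steps, put $S_j=\sqrt h\sum_t[x_t]_j$ and $\tau'=h\lceil\tau/h\rceil$. Replace the sum in (1) by

$$
\sum_{j\in J}\log\int e^{\vartheta S_j-\vartheta^2\tau'/2}\pi(d\vartheta)+\sum_{j\notin J}\big(\bar\pi S_j-\bar\pi^2\tau'/2\big).
$$

This is a log-likelihood ratio, and it can be computed from the sketches. By Chebyshev's inequality it equals $N\int F\,d\hat\pi_\theta+o_P(N)$ uniformly, for a continuous $F$ with $\int F\,d\pi=\mathcal I_\pi^\circ(\tau)>\lambda$.

Run the procedure of Part E with these tests, using $J$ for the probes too. At each block boundary, independently with probability $\varepsilon^2$, redraw $J$ and restart with a first probe. The sketches are data-independent. The bounds on the ARL and on being busy are unchanged. By symmetry, $J$ is still uniform given $T>\kappa$.

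Start either from $\kappa$ or from a later redraw. The time until the next alarm or redraw has mean at most $(b+1+o(1))n_0$. The alarm comes first with probability at least $1-(b+1)\varepsilon^2-o(1)$. Therefore, for small $\varepsilon$,

$$
\limsup_{N\to\infty} h\cdot\mathrm{EDD}\le\frac{\tau+5\varepsilon}{1-\varepsilon(\tau+5\varepsilon)} .
$$

Let $\varepsilon\downarrow0$ and $\tau\downarrow\sup_{\pi\in\mathcal P}\tau^\circ(\pi)$. ∎

### G. Proofs for Section V

*Proof of Corollary 1.* Put $L=\log\gamma\asymp\log N$ in (2), and write $R_M$ for the result. Here constants may depend on $\beta$ and on the exponent in $\gamma\le N^{O(1)}$.

If $\beta<1/2$, the second term is of order $s\log N$ for every $M$, and $R_N\asymp s\log N$. The third term is $O(s\log N)$ exactly when $r=O(s\log N)$. In that case $M\ge\sqrt N$ for large $N$, so the fourth term is of order $r\log N$. This is $O(s\log N)$ exactly when $r=O(s)$.

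If $\beta>1/2$, then $R_N\asymp\sqrt{NL}=o(s)$, while

$$c\min\{s,\sqrt{rNL}\}\le R_M\le L+3\sqrt{rNL}.$$

So $R_M/R_N$ is bounded exactly when $r$ is bounded. ∎

*Proof of Proposition 1.* Let $D$ be the EDD, and put $n=\lceil2D\rceil$ and $\tau=n\rho^2$. Both claims hold if $\tau>N\log\gamma/4$. Otherwise Lemma 1 gives a test with level at most $\gamma^{-1/4}/4$ and power at least $1/2$. Hence $\mathrm{KL}(\mathbb P_\mu\|\mathbb P_0)\ge\frac18\log\gamma$ for every $\mu\in\Theta(s,\rho)$.

For data-independent sketches, the law of $V_j(n)$ does not depend on $\mu$. By (7), some $\mu=\rho e_j$ then has divergence at most $\tau/(2r)$. For coordinate rows, a vector with $s$ entries equal to $\rho/\sqrt s$ has divergence at most $\tau M/(2s)$. The two bounds follow. ∎
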